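# The Price of the Sampled Ratio Test in Nonconvex Finite-Sum Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that, like the adaptive sample size trust-region method of Mohr and Stein, take derivatives only at their iterates and require every step to pass a descent test on a sample. A sample containing at most half of the data must be either kept unchanged or formed from new draws of a data-independent index stream. We prove that, in high dimension, every such method needs $\Omega(n\varepsilon^{-2})$ draws and evaluations in the worst case to reach an $\varepsilon$-stationary point of an average of $n$ smooth functions. This holds for arbitrary steps, sample sizes and memory, even if exact derivatives of all orders are free. The test therefore cancels the worst-case gain of variance reduction. If the gradient noise has a bounded $q$-th moment, $1<q\le\infty$, the optimal order in this class is $\varepsilon^{-2}\min\{n,\varepsilon^{-q/(q-1)}\}$. One data-dependent candidate index per iteration restores the order $n+\sqrt n\,\varepsilon^{-2}$.

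## 1 Introduction

Fitting a model to $n$ data points typically leads to the problem
$$\min_{x\in\mathbb R^d}\ F(x):=\frac1n\sum_{i=1}^n f_i(x).$$
For nonconvex $F$, one looks for an $\varepsilon$-stationary point, that is, a point with $\|\nabla F(x)\|\le\varepsilon$. If the gradients $\nabla f_i$ are Lipschitz continuous, full-batch gradient descent finds one with $O(n\varepsilon^{-2})$ component evaluations. Variance reduction lowers this to $O(n+\sqrt n\,\varepsilon^{-2})$, and to $O(\varepsilon^{-3})$ if the gradient noise has bounded variance (Fang et al., 2018).

A different line of work tries to remove the need for tuning. It draws a sample $S$ and checks each step against the sampled function $F_S:=\frac1{|S|}\sum_{i\in S}f_i$. The adaptive sample size trust-region method (ASTR) of Mohr and Stein (2019) does this with a ratio test. Its authors prove that the sample eventually becomes the whole data set, but they give no complexity bound. Their framework admits any bounded curvature matrices and any step with Cauchy decrease, and it lets the sample size move in both directions. They ask whether decreasing the sample size can help, and they suggest studying other ways to select samples. They also point out that cubic regularization could replace the trust region.

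With so much freedom, one might expect some version of ASTR to be as fast as variance reduction. In this paper we show that, under uniform sampling, the test on the sample alone rules this out. We consider all methods that take derivatives only at their iterates and whose steps pass a descent test on a sample. Small samples must be kept unchanged or be formed from new data-independent draws. In high dimension, these methods need $\Omega(n\varepsilon^{-2})$ draws and evaluations in the worst case. In the hard instance, $n-1$ components are identical and the remaining one differs from them by a linear function.

We also determine how a bound on the noise changes this. With a bounded $q$-th moment and sufficiently large $n$, the optimal order in the class is
$$\varepsilon^{-3-1/(q-1)} .$$
It is $\varepsilon^{-4}$ for bounded variance, and it reaches the variance-reduced order $\varepsilon^{-3}$ only for $q=\infty$. Thus moments beyond the second change the exponent. Finally, a method that may choose one candidate index per iteration from the data can pass the ratio test and still attain the order $n+\sqrt n\,\varepsilon^{-2}$.

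Section 2 reviews related work, and Section 3 defines the class of methods. The lower bound is proved in Section 4 for every order of smoothness. Section 5 contains the upper bounds, and Section 6 lists open questions.

## 2 Related Literature

Besides ASTR, descent tests on a sample appear in the line-search methods of De et al. (2017) and Vaswani et al. (2019). Krejić et al. (2023) relax such tests by summable tolerances, which we also allow. The known negative results fall into three groups, according to what they restrict.

The first group restricts only the oracle. Carmon et al. (2020) treat a single function. For sums of individually smooth functions, Peng et al. (2026) show that the order $n+\sqrt n\,\varepsilon^{-2}$ is optimal. For Lipschitz $p$-th derivatives, Wu et al. (2026) obtain the optimal order $n+n^{1-1/(2p)}\varepsilon^{-(p+1)/p}$. Arjevani et al. (2023) prove the lower bound $\varepsilon^{-4}$ for noise of bounded variance and $\varepsilon^{-3}$ if the noise is also smooth. Zhang et al. (2020) obtain the exponent $3+1/(q-1)$ for $q\in(1,2]$, without smoothness of the noise. For smooth components, no bound of this group can reach ours, because variance-reduced methods are faster.

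The second group restricts randomization or the form of the step. Emmenegger et al. (2022) prove the bound $\Omega(n\varepsilon^{-(p+1)/p})$ for deterministic methods, which excludes random sampling. Drori and Shamir (2020) prove the bound $\Omega(\varepsilon^{-4})$ for stochastic gradient descent with a broad family of step-size rules. We allow randomization and arbitrary directions, including variance-reduced ones.

The third group consists of counterexamples to particular tests. The closest one is due to Dubois-Taine et al. (2021), who show that a specific Armijo-type rule can prevent SVRG from converging. This leaves open whether another direction, test or sample size would do better.

Our proof uses chains of hidden directions and random rotations, as in Woodworth and Srebro (2016) and Carmon et al. (2020). Rare large noise is used by Arjevani et al. (2023) and Zhang et al. (2020) to hide gradient information. Here the noise hides nothing. The new ingredient is a chain whose links can be discovered only in *gates*. Successive gates lie on opposite sides of a hyperplane and have comparable objective values, so a typical sample forbids every second crossing.

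## 3 Sample-Descent Methods

An *index stream* is a deterministic or random sequence in $\{1,\dots,n\}$ whose distribution does not depend on the functions $f_i$. Examples are independent uniform draws, random reshuffling and cyclic order. All norms are Euclidean norms or the induced operator norms.

### 3.1 Algorithm 1 - The Generic Method

> **Algorithm 1** (Sample-descent method). Set $x^0=0$. For $k=0,1,\dots$:
>
> 1. Receive, at no cost, the values and all existing derivatives of $f_1,\dots,f_n$ at $x^k$.
> 2. Perform finitely many of the following operations, adaptively and at cost $1$ each: read the next entry of the stream, or name a *trial point* $x$ and receive $f_1(x),\dots,f_n(x)$.
> 3. Choose, at cost $|S^k|$, a nonempty sample $S^k$ that (a) consists of indices read in this iteration, or (b) equals $S^{k-1}$, or (c) has more than $n/2$ elements.
> 4. Choose $x^{k+1}$ and $t_k\ge0$ such that
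> $$F_{S^k}(x^{k+1})\le F_{S^k}(x^k)+t_k. \tag{3.1}$$

The tolerances must satisfy $\sum_kt_k\le\Delta$, where $\Delta$ is the bound on the initial gap in Assumption 1 below. All choices may be arbitrary measurable functions of the problem constants, a random seed and everything received so far. In particular, a method may look at its draws and keep only the convenient ones. The *cost of an iterate* is the total cost incurred until it is chosen.

Some restriction on where derivatives are taken is necessary. Otherwise, a method could run gradient descent on trial points and then take a single step with the full sample.

### 3.2 ASTR as a Special Case

An inner iteration of ASTR draws a uniform sample of size $s$ and computes its gradient. It then either stays put or evaluates $F_S$ at trial points until one passes the ratio test. Both outcomes satisfy (3.1) with $t_k=0$.

For $s\le n/2$, the sample can be generated by reading independent uniform indices until $s$ distinct ones have appeared. This takes at most $2s$ reads in conditional expectation. Larger samples fall under (c).

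An outer iteration of ASTR evaluates $F$ and returns to the previous outer iterate if $F$ has increased. Such a return is a descent step for the full sample.

Hence ASTR with uniform sampling is a sample-descent method, and its expected cost is at most three times its expected number of component evaluations. This holds for all rules that choose the sample sizes, the numbers of inner iterations, the curvature matrices and the steps from the information in Algorithm 1. It also holds if the trust region is replaced by cubic regularization.

## 4 Theoretical Analysis

### 4.1 Assumptions

We fix an integer $p\ge1$, an exponent $q\in(1,\infty]$, constants $\Delta,L>0$ and $0<\varepsilon\le\sigma\le\infty$ with $\varepsilon$ finite.

**Assumption 1 (A1).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (A2).** Every $f_i$ is $p+1$ times continuously differentiable, and $\|D^{p+1}f_i(x)\|\le L$ for all $x$.

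For $p=1$, these are quantitative versions of the assumptions that Mohr and Stein (2019) place on the problem.

**Assumption 3 (A3).** For all $x$,
$$\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla F(x)\|^q\Big)^{1/q}\le\sigma,$$
where the left-hand side is the maximum over $i$ if $q=\infty$.

The choice $\sigma=\infty$ makes A3 void. We write $q':=q/(q-1)$, with $q'=1$ for $q=\infty$, and
$$K:=\Delta L^{1/p}\varepsilon^{-(p+1)/p},\qquad Q:=\min\{n,(\sigma/\varepsilon)^{q'}\}.$$
The constants $\kappa_1,\kappa_2,\dots$ are positive and depend only on $p$ and $q$.

### 4.2 The Hard Instances

Set
$$\beta:=1/30,\qquad\gamma:=\beta^2/100,\qquad\alpha:=\gamma/4,\qquad a:=600/\beta .$$
Fix $\psi\in C^\infty(\mathbb R)$ with $0\le\psi''\le2$ and
$$\psi=0\text{ on }(-\infty,\alpha],\qquad\psi''=2\text{ on }[2\alpha,3],\qquad\psi''=0\text{ on }[4,\infty).$$
Fix $\chi\in C^\infty(\mathbb R,[0,1])$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[3,\infty)$ and $|\chi'|\le1$. Define
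$$\varphi(t):=\tfrac12t^2-\psi(t),\qquad h(s,t):=\beta s+\gamma t\,\chi(5-8s/\beta).$$

Let $e,u_1,\dots,u_T\in\mathbb R^d$ be orthonormal. For a point $x$, write $y:=\langle e,x\rangle$ and $z_j:=\langle u_j,x\rangle$. Put
$$H_0(x):=\tfrac12\|x\|^2-\sum_{j=1}^T\psi(z_j),\qquad E_j(x):=\|x\|^2+\sum_{i<j}\big(\varphi'(z_i)^2-z_i^2\big),$$
and $E:=E_{T+1}=\|\nabla H_0\|^2$. Let $J=J(x)$ be the smallest index with $z_J<3$, and define
$$H(x):=H_0(x)-\chi(E(x))\,h\big((-1)^Jy,\,z_J\big).$$
If there is no such index, set $H(x):=H_0(x)$. For $j=1,\dots,T$, the $j$-th *gate* is the closed set
$$G_j:=\big\{x:\ E_j(x)\le3,\ \ z_i\ge3\text{ for all }i<j,\ \ (-1)^jy\ge\beta/4\big\}.$$

Finally, for a set $I\subseteq\{1,\dots,n\}$ of $m\ge1$ indices, let
$$f_i(x):=H(x)+c_i\,y,\qquad c_i:=a\Big(1-\frac nm\mathbf 1_{i\in I}\Big). \tag{4.1}$$
The $c_i$ have mean zero, so $F=H$.

### 4.3 Theoretical Results

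The first two theorems show that a method has to visit the gates in order. Their proofs are given in the appendix.

**Theorem 1.** *The function $H$ has the following properties.*

*(a) $H\in C^\infty$, $H(0)=0$, $H\ge-33T$ and $\|\nabla H(x)-x\|\le9\sqrt T$. For every $r\ge2$, we have $\|D^rH\|\le\ell_r$ with a constant $\ell_r$ that depends only on $r$.*

*(b) If $z_T<3$, then $\|\nabla H(x)\|\ge2\alpha$.*

*(c) Let $j\le T$ and $z_i<\alpha$ for all $i\ge j$. Then, near $x$, the function $H$ is given by a formula that involves only $e,u_1,\dots,u_j$. If $x\notin G_j$, the formula does not involve $u_j$.*

*(d) If $z_i<\alpha$ for all $i\ge j$ and $x\in G_j$, then $|H(x)-(j-1)\varphi_*|\le2$, where $\varphi_*\in[-32,32]$ is a constant.*

Consider a run on (4.1) of a sample-descent method whose tolerances sum to at most $66T$. We assign to the run a *level*, which is initially $1$. An iterate generated at level $j$ is a *shortcut* if $z_i\ge\alpha$ for some $i\ge j$. If it is not a shortcut and lies in $G_j$, it is a *passage*, and the level rises to $j+1$.

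Given a budget $N>0$, the *observed run* ends at the first shortcut, at the $T$-th passage, or just before the cost would exceed $N$, whichever comes first.

**Theorem 2.** *Let $U=(u_1,\dots,u_T)$ be a uniformly random orthonormal tuple in $e^\perp$, independent of $I$, the seed and the stream. There exists $d_0$, polynomially bounded in $n$, $T$ and $N$, such that for $d\ge d_0$ the observed run contains a shortcut with probability at most $1/4$.*

The next theorem is the core of the argument. Call iteration $k$ *special* if it reads an index from $I$ or if $|S^k|>n/(2m)$. Call it *ordinary* otherwise.

**Theorem 3.** *If $W$ of the iterations completed in the observed run are special, then the observed run contains at most $5W+4+T/2$ passages.*

**Proof.** We have $F_{S^k}=H+c^ky$ with
$$c^k=a\Big(1-\frac{n\,|S^k\cap I|}{m\,|S^k|}\Big).$$
In an ordinary iteration, $c^k=a$ if $S^k$ misses $I$, and $c^k\le-a$ if $S^k$ meets $I$. Option (c) of Algorithm 1 is unavailable in such an iteration, so $S^k$ either misses $I$ or equals $S^{k-1}$.

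A maximal block of consecutive ordinary iterations therefore has at most two phases. In the first, one fixed sample that meets $I$ is kept. In the second, all samples miss $I$. Altogether there are at most $2(W+1)$ phases, and in each of them $c^k$ equals a constant $c$ with $|c|\ge a$.

Let $x\in G_j$ and $x'\in G_{j+1}$ be consecutive passages generated in the same phase. By the definition of the gates, $y'-y$ has sign $(-1)^{j+1}$ and absolute value at least $\beta/2$. Call the pair *uphill* if $c(y'-y)>0$. For an uphill pair, Theorem 1(d) gives
$$\big(H(x')+cy'\big)-\big(H(x)+cy\big)\ge a\beta/2-36=264.$$
By (3.1), the tolerances of the iterations leading from $x$ to $x'$ sum to at least $264$. Different pairs use disjoint sets of iterations, so there are at most $66T/264=T/4$ uphill pairs.

The signs of $y'-y$ alternate. Hence a phase with $g$ passages contains at least $(g-2)/2$ uphill pairs. The ordinary iterations thus generate at most $4(W+1)+T/2$ passages, and the special ones generate at most $W$. $\square$

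We can now prove the main result.

**Theorem 4.** *There exist constants $\kappa_1,\kappa_2$ such that the following holds whenever $K\ge\kappa_1$ and $d$ exceeds a polynomial in $n$ and $K$. For every sample-descent method there is an instance satisfying A1, A2 and A3 on which, with probability at least $1/2$, no iterate of cost at most*
$$\kappa_2KQ=\kappa_2\,\frac{\Delta L^{1/p}}{\varepsilon^{(p+1)/p}}\,\min\Big\{n,\Big(\frac\sigma\varepsilon\Big)^{q'}\Big\}$$
*is $\varepsilon$-stationary. The components of this instance are $C^\infty$ and differ only by linear functions.*

**Proof.** Set
$$\lambda:=\varepsilon/\alpha,\qquad\mu:=(\lambda\ell_{p+1}/L)^{1/p},\qquad T:=\lfloor\Delta/(33\lambda\mu)\rfloor,$$
and use the components $x\mapsto\lambda\mu f_i(x/\mu)$ with $f_i$ from (4.1). The ratio $\Delta/(\lambda\mu)$ is a constant multiple of $K$, so we can choose $\kappa_1$ such that $T\ge16$. By Theorem 1(a), A1 and A2 hold.

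Next we choose $m$. By Minkowski's inequality, the left-hand side of A3 is at most
$$\lambda a\big(1+(n/m)^{1/q'}\big)\le2\lambda a\,(n/m)^{1/q'}.$$
Let $Q_0:=(\sigma/(2\lambda a))^{q'}$. If $Q_0\ge1$, take $m:=\max\{1,\lceil n/Q_0\rceil\}$. Otherwise take $m:=n$, which makes all $c_i$ zero. In both cases A3 holds, and
$$\frac nm\ge\frac12\min\{n,Q_0\}\ge\frac12\Big(\frac\alpha{2a}\Big)^{q'}Q.$$
Therefore $N:=Tn/(240m)\ge\kappa_2KQ$ for a suitable $\kappa_2$.

After undoing the scaling, the method runs on (4.1) with total tolerance at most $\Delta/(\lambda\mu)\le66T$. Draw $U$ as in Theorem 2. Independently, draw $I$ uniformly among the sets of size $m$.

Since the stream is independent of $I$, the expected number of its first $\lfloor N\rfloor$ entries that lie in $I$ is at most $Nm/n$. Moreover, the budget pays for at most $2Nm/n$ samples of size greater than $n/(2m)$. Thus
$$\mathbb EW\le3Nm/n=T/80,$$
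and $\mathbb P(W\ge T/20)\le1/4$ by Markov's inequality.

By Theorem 2, with probability at least $1/2$ there is no shortcut and $W<T/20$. On this event, Theorem 3 shows that there are fewer than $3T/4+4\le T$ passages. Hence the observed run contains all iterates of cost at most $N$, and all of them have $z_T<\alpha$. By Theorem 1(b), their scaled gradients have norm at least $2\alpha\lambda=2\varepsilon$.

Averaging over $(U,I)$ gives a fixed instance with the required property. $\square$

By Section 3.2, every version of ASTR with uniform sampling needs at least $\kappa_2KQ/6$ component evaluations in expectation on some instance. For $p=1$ and $\sigma=\infty$, this is the order $n\Delta L\varepsilon^{-2}$ of full-batch gradient descent. No rule for increasing or decreasing the sample size can improve on that order in the worst case. Errors in the sampled Hessians play no part, since all components have the same Hessian.

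## 5 Attaining the Lower Bound

In this section the stream consists of independent uniform indices, and $K\ge1$. The methods use the problem constants, since their purpose is to show that Theorem 4 is sharp.

### 5.1 Random Sampling

We need a Paley–Zygmund-type estimate. Let $X_1,\dots,X_n$ be real numbers with mean $\bar X\ge\varepsilon/2$, and suppose that $(\frac1n\sum_i|X_i-\bar X|^q)^{1/q}\le\sigma$. Then the fraction $\pi$ of indices with $X_i\ge\varepsilon/4$ satisfies
$$\pi\ge\frac1{8^{q'}Q}. \tag{5.1}$$
Indeed, $\pi\ge1/n$ is clear. The deviations $X_i-\bar X$ sum to zero, so Hölder's inequality gives $(1-\pi)\varepsilon/4\le\sigma\pi^{1/q'}$. Thus $\pi\ge1/2$ or $\pi\ge(\varepsilon/(8\sigma))^{q'}$, and (5.1) follows.

**Theorem 5.** *Suppose A1, A2 and A3 hold. There exists a sample-descent method with $t_k=0$ and $|S^k|=1$ that reaches an $\varepsilon$-stationary iterate at expected cost at most $\kappa_3KQ$.*

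**Proof.** Suppose $\|\nabla F(x^k)\|>\varepsilon$. Let $\widehat F$ be the Taylor polynomial of $F$ of degree $p$ at $x^k$, and set $\delta:=(\varepsilon/(4L))^{1/p}$. Within distance $\delta$ of $x^k$, we have $\|\nabla F-\nabla\widehat F\|\le\varepsilon/4$.

Follow the curve $\dot x=-\nabla\widehat F(x)/\|\nabla\widehat F(x)\|$ from $x^k$ until its length is $\delta$ or $\|\nabla\widehat F\|=3\varepsilon/4$. Let $x^{k+1}$ be its endpoint and $l>0$ its length. Along the curve, $F$ decreases at rate at least $\varepsilon/2$. So either $F$ drops by at least $\varepsilon\delta/2$, or $x^{k+1}$ is $\varepsilon$-stationary. By A1, there are at most $8K+1$ iterations.

The numbers $X_i:=(f_i(x^k)-f_i(x^{k+1}))/l$ have mean at least $\varepsilon/2$. Integrating A3 along the curve with Minkowski's inequality shows that (5.1) applies. Name $x^{k+1}$ as a trial point, read indices until one has $X_i\ge\varepsilon/4$, and set $S^k=\{i\}$. The expected cost of the iteration is at most $2+8^{q'}Q$. $\square$

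For $K\ge\max\{1,\kappa_1\}$ and in high dimension, the optimal cost of sample-descent methods is therefore $\Theta(KQ)$ for all $p$ and $q$.

### 5.2 Incorporation of Variance Reduction

Theorem 5 uses the free derivatives of Algorithm 1. For $p=1$, we can pay for every gradient. We use the recursive estimator of Nguyen et al. (2017) with steps of fixed length, as in Fang et al. (2018). Set
$$\delta:=\frac{\varepsilon}{100L},\qquad B:=\min\big\{n,\big\lceil(200\sigma/\varepsilon)^{\max\{q',2\}}\big\rceil\big\},$$
$$\tau:=\lceil\sqrt B\rceil,\qquad M:=\lceil8^{q'}Q\rceil,\qquad\bar k:=\lceil8000K\rceil .$$

> **Algorithm 2.** Set $x^0=0$. For $k=0,\dots,\bar k-1$:
>
> 1. If $\tau$ divides $k$, let $v^k$ be the average of $\nabla f_i(x^k)$ over $B$ new indices, or let $v^k=\nabla F(x^k)$ if $B=n$. Otherwise, obtain $v^k$ by adding to $v^{k-1}$ the average of $\nabla f_i(x^k)-\nabla f_i(x^{k-1})$ over $\tau$ new indices.
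> 2. Let $w$ be a unit vector with $v^k=\|v^k\|w$. Read $M$ new indices as candidates.
> 3. If some candidate $i$ has $\langle g,w\rangle\ge\varepsilon/4$, where $g:=\nabla f_i(x^k)$, set $S^k=\{i\}$ and
> $$x^{k+1}=x^k-\delta b,\qquad b:=\frac{w+g/\|g\|}{\big\|w+g/\|g\|\big\|}.$$
> Otherwise, set $x^{k+1}=x^k$ and let $S^k$ consist of any one candidate.

Since $\langle g,w\rangle>0$, the bisector $b$ satisfies
$$\langle b,w\rangle=\langle b,g\rangle/\|g\|\ge1/\sqrt2. \tag{5.2}$$
A nonzero step therefore achieves at least the fraction $1/\sqrt2$ of the Cauchy decrease of the linear model of $f_i$ for the radius $\delta$. As $\|g\|\ge\varepsilon/4$, its ratio of actual to predicted decrease on the sample is at least
$$1-\frac{L\delta^2/2}{\delta\varepsilon/(4\sqrt2)}\ge0.97.$$
So every nonzero step passes the ratio test with any threshold up to $0.97$. In particular, Algorithm 2 is a sample-descent method with $t_k=0$.

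**Theorem 6.** *Suppose A1, A2 and A3 hold with $p=1$. Then the cost of Algorithm 2 and its number of component gradient evaluations are at most $\kappa_4(B+KQ)$. An iterate drawn uniformly from $x^0,\dots,x^{\bar k-1}$ is $\varepsilon$-stationary with probability at least $3/4$.*

**Proof.** Both counts are at most $B+\bar k(3\tau+M+1)$. Since $\max\{q',2\}/2\le q'$, we have $\tau=O(Q)$, which proves the first claim.

Let $\zeta^k:=v^k-\nabla F(x^k)$ and $r:=\min\{q,2\}$. For independent centered random vectors $Y_j$, symmetrization with random signs and Jensen's inequality give
$$\mathbb E\Big\|\sum_jY_j\Big\|^r\le2^r\,\mathbb E\Big(\sum_j\|Y_j\|^2\Big)^{r/2}\le2^r\sum_j\mathbb E\|Y_j\|^r.$$
If $\tau$ divides $k$, it follows that either $\zeta^k=0$ or $\mathbb E\|\zeta^k\|\le2\sigma B^{1/r-1}\le\varepsilon/100$. Until the next such iteration, $\zeta^k$ receives fewer than $\tau$ martingale increments, each with second moment at most $L^2\delta^2/\tau$. Hence, for all $k$,
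$$\mathbb E\|\zeta^k\|\le\varepsilon/100+L\delta=\varepsilon/50. \tag{5.3}$$

By (5.2) and A2,
$$F(x^k)-F(x^{k+1})\ge\delta\Big(\mathbf 1_{x^{k+1}\ne x^k}\frac{\|v^k\|}{\sqrt2}-\|\zeta^k\|-\frac\varepsilon{200}\Big).$$
Let $A_k$ be the event that $\|\nabla F(x^k)\|>\varepsilon$ and $\|\zeta^k\|\le\varepsilon/4$. On $A_k$, we have $\|v^k\|\ge3\varepsilon/4$ and $\langle\nabla F(x^k),w\rangle\ge\varepsilon/2$. Applying (5.1) to $X_i:=\langle\nabla f_i(x^k),w\rangle$ shows that a nonzero step is then taken with conditional probability at least $1-(1-1/M)^M\ge1/2$. Thus
$$\mathbb E\big[F(x^k)-F(x^{k+1})\big]\ge\delta\varepsilon\Big(\frac{\mathbb P(A_k)}4-\frac1{40}\Big).$$
Summing over $k$ and using A1 yields
$$\frac1{\bar k}\sum_{k<\bar k}\mathbb P(A_k)\le\frac1{10}+\frac{400K}{\bar k}\le0.15.$$
By (5.3), $\mathbb P(\|\zeta^k\|>\varepsilon/4)\le0.08$. The failure probability is therefore at most $0.23$. $\square$

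We have $B=O(KQ)$ if $q\le2$, if $Q=n$, or if $\sigma\varepsilon\le\Delta L$. For fixed $\Delta,L,\sigma$ and small $\varepsilon$, the order $KQ$ is thus attained for every $n$ with all gradients paid for.

### 5.3 Data-Dependent Sample Selection

The lower bound needs the stream to be independent of the data. To see this, run Algorithm 2 with $B=n$ and $M=\tau=\lceil\sqrt n\rceil$. Store the component gradients at the most recent point $\tilde x$ where the full gradient was computed. In each iteration, add to the candidates one index $i^*$ that maximizes $\langle\nabla f_i(\tilde x),w\rangle$.

**Theorem 7.** *Suppose A1 and A2 hold with $p=1$. The modified algorithm evaluates $O(n+\sqrt n\,K)$ component gradients. Each nonzero step has ratio at least $0.97$ on a sample of size one. An iterate drawn uniformly from $x^0,\dots,x^{\bar k-1}$ is $\varepsilon$-stationary with probability at least $3/4$.*

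**Proof.** There are at most $n+\bar k(4\tau+1)$ evaluations. The bound on the ratio is unchanged, and (5.3) holds without A3 because $B=n$. By the proof of Theorem 6, it suffices to show that on $A_k$ a nonzero step is taken with conditional probability at least $1/2$.

Let $X_i:=\langle\nabla f_i(x^k),w\rangle$. If $X_{i^*}\ge\varepsilon/4$, a step is certain, so suppose otherwise. For all $i$,
$$|X_i-\langle\nabla f_i(\tilde x),w\rangle|\le L\tau\delta=\tau\varepsilon/100.$$
By the choice of $i^*$, every $X_i$ is then at most $\varepsilon/4+\tau\varepsilon/50$. The fraction $\pi$ of indices with $X_i\ge\varepsilon/4$ thus satisfies
$$\varepsilon/2\le\bar X\le\varepsilon/4+\pi\tau\varepsilon/50.$$
Hence $\pi\ge1/\tau$, and one of the $\tau$ uniform candidates succeeds with probability at least $1/2$. $\square$

This is the order that Peng et al. (2026) show to be optimal for unrestricted randomized first-order methods.

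## 6 Final Remarks

We determined the worst-case cost of sample-descent methods in high dimension, for every order of smoothness and every moment $q>1$ of the noise. Without a bound on the noise, no choice of steps, curvature information or sample sizes gives a better order than the full batch. Of the extensions of ASTR discussed in the introduction, data-dependent sample selection is the one that escapes the lower bound.

Several cases remain open. Our instances are nonconvex, and we do not know the price of the test for convex sums or in fixed dimension. Algorithm 1 also does not cover small samples that mix old and new indices, such as nested or overlapping batches. It would be interesting to know whether these already allow the order in Theorem 7.

## A Proofs of Theorem 1 and Theorem 2

### A.1 Proof of Theorem 1

The definition of $\psi$ gives $0\le\psi'\le8$ and $|\varphi''|\le1$. It also gives $\psi'(t)\ge2(t-2\alpha)$ on $[2\alpha,3]$. Consequently,
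$$\varphi'(t)=t\ \text{ for }t\le\alpha,\qquad\varphi'(t)\le2\alpha\ \text{ for }t\le3, \tag{A.1}$$
$$\varphi'(3)\le-3+4\alpha,\qquad\varphi'(t)\le-2+4\alpha<-\sqrt3\ \text{ for }t\in[3,4]. \tag{A.2}$$
Moreover, $\varphi(t)\ge t^2/2-8|t|\ge-32$. On $[4,\infty)$, we have $\varphi'(t)=t-\psi'(4)$ with $\psi'(4)\in[5,8]$. With $\varphi_*:=\varphi(\psi'(4))\in[-32,32]$, this yields
$$\varphi(t)=\varphi_*+\tfrac12\varphi'(t)^2\quad\text{for }t\ge4. \tag{A.3}$$

For $x_\perp:=x-\sum_jz_ju_j$, we have $|y|\le\|x_\perp\|$ and
$$H_0(x)=\tfrac12\|x_\perp\|^2+\sum_j\varphi(z_j),\qquad E(x)=\|x_\perp\|^2+\sum_j\varphi'(z_j)^2. \tag{A.4}$$
In particular, $\|D^2H_0\|\le1$.

The function $h$ equals $\beta s$ for $s\le\beta/4$ and $\beta s+\gamma t$ for $s\ge\beta/2$. For $|s|\le2$ and $|t|\le3$, it satisfies
$$|h|\le3\beta,\qquad|\partial_sh-\beta|\le24\gamma/\beta\le\beta/4,\qquad\|\nabla h\|\le2\beta. \tag{A.5}$$

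(a) Put $P:=H_0-H$ and $\Omega:=\{E<4\}$. By (A.2) and (A.4), no $z_j$ equals $3$ on $\Omega$. So the set $\{j:z_j<3\}$ is locally constant on $\Omega$, and $P$ is smooth there. On the open set $\{E>3\}$, the function $P$ vanishes. Thus $H\in C^\infty$.

On $\Omega$, we have $|y|<2$, and $-2<z_J<3$ whenever $J$ exists. We also have $\|\nabla E\|=\|2D^2H_0\nabla H_0\|\le4$ there. By (A.5), it follows that on all of $\mathbb R^d$,
$$|P|\le3\beta,\qquad\|\nabla P\|\le4\cdot3\beta+2\beta<\tfrac12. \tag{A.6}$$
This gives $H\ge-33T$ and $\|\nabla H(x)-x\|\le8\sqrt T+\frac12\le9\sqrt T$. Also, $H(0)=-h(0,0)=0$.

For a smooth scalar function $g$, an order $r\ge2$ and unit vectors $v_1,\dots,v_r$, the inequalities of Cauchy–Schwarz and Bessel give
$$\Big|D^r\Big(\sum_jg(z_j)\Big)[v_1,\dots,v_r]\Big|\le\sup|g^{(r)}|\sum_j|\langle u_j,v_1\rangle\langle u_j,v_2\rangle|\le\sup|g^{(r)}|.$$
Both $\psi(t)$ and $\varphi'(t)^2-t^2$ vanish for $t\le\alpha$ and are affine for $t\ge4$. Hence the derivatives of $H_0$ and $E$ of each order $r\ge2$ are bounded by constants that depend only on $r$.

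Locally on $\Omega$, the function $P$ is either zero or a fixed smooth function of $(E,\pm y,z_J)$. These three arguments lie in a fixed bounded set, and their derivatives of each positive order are uniformly bounded on $\Omega$. The chain rule gives the constants $\ell_r$.

(b) If $E(x)\ge1$, then $\|\nabla H(x)\|\ge1/2$ by (A.6). Let $E(x)<1$. The index $J$ exists because $z_T<3$. Near $x$, it is constant and $H=H_0-h(s,z_J)$ with $s:=(-1)^Jy$.

If $s\le\beta/2$, then by (A.5) the derivative of $H$ in the direction $(-1)^Je$ is
$$s-\partial_sh\le-\beta/4\le-2\alpha.$$
If $s>\beta/2$, then by (A.1) the derivative in the direction $u_J$ is
$$\varphi'(z_J)-\gamma\le-2\alpha.$$

(c) The inequalities $z_i<\alpha$, $i\ge j$, persist near $x$. There, the terms of $H_0$ with $i\ge j$ vanish, $E=E_j$, and
$$J=\min\big(\{i<j:z_i<3\}\cup\{j\}\big).$$
So $u_{j+1},\dots,u_T$ do not occur. The vector $u_j$ occurs only at points with $J=j$, in the term
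$$\gamma z_j\,\chi(E_j)\,\chi\big(5-8(-1)^jy/\beta\big).$$
At such points, this term vanishes unless the point lies in $G_j$. Since $G_j$ is closed, the claim follows.

(d) Here $E(x)=E_j(x)\le3$. For $i<j$, we have $z_i\ge3$ and $\varphi'(z_i)^2\le3$, so $z_i>4$ by (A.2). For $i\ge j$, we have $\varphi(z_i)=\frac12\varphi'(z_i)^2$. Now (A.3) and (A.4) give
$$H_0(x)=(j-1)\varphi_*+\tfrac12E(x),$$
and (A.6) completes the proof. $\square$

### A.2 Proof of Theorem 2

We adapt the rotation argument of Woodworth and Srebro (2016) and Carmon et al. (2020). Condition on $I$, the seed and the stream, so that only $U$ is random.

*The iterates are bounded.* By Theorem 1(a), each function $F_S-\frac12\|\cdot\|^2$ is Lipschitz continuous with constant $\Lambda:=9\sqrt T+an$. So (3.1) implies
$$(\|x^{k+1}\|-\Lambda)^2\le(\|x^k\|+\Lambda)^2+2t_k.$$
Every iteration costs at least $1$, and $t_k\le66T$. Hence all iterates of the observed run have norm at most $R:=N(2\Lambda+12\sqrt T)$, which does not depend on $d$.

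*A record determines the run.* Call the trial points and the iterates $x^1,x^2,\dots$ *named points*. The observed run has at most $N$ of them. Whenever a point $x$ is named, we enter $U^\top x$ into a record. At the $j$-th passage, we also enter $u_j$.

The record determines whether an iterate is a shortcut or a passage. It determines the values $f_i(x)$ at named points, since these depend on $U$ only through $U^\top x$. By Theorem 1(c), it also determines all derivatives at $x^0\notin G_1$ and at every later iterate that is not a shortcut. Throughout the observed run, the next action of the method is therefore a function of the current record.

*The unrecorded part of $U$ is rotation invariant.* At any time, let $V$ be the span of $e$, the points named so far and the recorded vectors $u_j$. We claim that, given the record, the law of $U$ is invariant under all orthogonal maps that fix $V$ pointwise.

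This holds initially, when $V=\operatorname{span}\{e\}$. The statistic $U^\top x$ is unchanged by maps that fix $x$. Conditioning on it therefore preserves invariance under the maps that fix $V$ and $x$. Likewise, conditioning an invariant law on the value of $u_j$ preserves invariance under the maps that also fix this value. The claim follows by induction.

*New directions are almost orthogonal to $U$.* When a newly named point lies outside the current space $V$, let $b$ be its normalized projection onto $V^\perp$. The vectors $b$ obtained in this way are orthonormal and orthogonal to $e$. Each is determined by the preceding record, so invariance gives
$$\mathbb E\big[\langle u_i,b\rangle^2\mid\text{preceding record}\big]\le\frac1{\dim V^\perp}\le\frac1{d-N-T-1}.$$
Put
$$Z:=\sum_b\sum_{i=1}^T\langle u_i,b\rangle^2,\qquad\eta:=\min\Big\{\frac12,\frac\alpha{2R}\Big\},\qquad d_0:=N+T+1+\frac{4NT}{\eta^2}.$$
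For $d\ge d_0$, we have $\mathbb EZ\le\eta^2/4$. Thus $Z\le\eta^2$ with probability at least $3/4$.

*On this event there is no shortcut.* An iterate $x$ generated at level $j$ can be written as
$$x=ye+\sum_b\xi_bb+\sum_{i<j}\omega_iu_i,$$
where the first sum runs over the vectors $b$ obtained up to and including the naming of $x$. Then
$$R^2\ge\|x\|^2\ge\|\xi\|^2+\|\omega\|^2-2\eta\|\xi\|\|\omega\|\ge\tfrac12\|\xi\|^2.$$
For every $i\ge j$, we conclude that
$$|z_i|=\Big|\sum_b\xi_b\langle u_i,b\rangle\Big|\le\eta\|\xi\|\le\sqrt2\,\eta R<\alpha.$$
Hence $x$ is not a shortcut. $\square$
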